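# Theoretical Guarantees on the Compute, Reward, and KL Divergence Frontier of Test-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time alignment spends model calls to raise a reward while staying close to a reference policy in KL divergence. Beirami et al. (2025) asked for a method that is Pareto optimal in these three quantities. We answer this question up to constant factors for search over partial responses. We work in the Bayesian model of Pandora's box problem on trees, where unexplored subtrees are independent given what is known at their roots. We construct a backtracking random walk that competes with every adaptive algorithm. If some algorithm attains reward $R$ and KL divergence $D$ with $N$ expected calls, then the walk, with suitably randomized parameters, attains any reward below $R$ with KL divergence at most $(1+\varepsilon)D+\varepsilon$ and $O(N/\varepsilon)$ calls. The constant is absolute once responses are cut into steps of probability at most $1/3$. In particular, it does not depend on the response length, the vocabulary, the reward range, or the accuracy of the verifier. For methods that only score complete responses, we determine the frontier exactly.

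## 1 Introduction

A frozen language model $\pi_{\rm ref}$ can be improved by calling it, and a reward model $r$, many times per prompt. The usual target is the solution of

$$
\max_\pi\; E_{y\sim\pi}\,r(y)-\beta D_{\rm KL}(\pi\|\pi_{\rm ref}), \tag{1}
$$

which is proportional to $\pi_{\rm ref}(y)e^{r(y)/\beta}$. This objective ignores the cost of producing a sample. Beirami et al. (2025) found that best-of-$n$ gives more reward than rewind-and-repeat for a given KL divergence, but less for a given amount of compute. They left open how to trade off all three quantities optimally.

Reward against KL divergence has been studied by Yang et al. (2024), Gui et al. (2024), and Monteiro Paes et al. (2026). For selection among complete responses, there are convergence rates (Verdun et al., 2025; Liu et al., 2026) and minimax bounds (Block & Polyanskiy, 2023; Huang et al., 2025; Sriraman & Block, 2026).

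Searching over partial responses can be exponentially cheaper. Guarantees are known for backtracking (Rohatgi et al., 2025), particle filters (Zhu & Lu, 2026), and beam search (He et al., 2026), under assumptions on the accuracy of a value or reward model. Li et al. (2026) guide search by reward tails, and Ho & Maillard (2021) sample in KL divergence from homogeneous random trees. These results do not identify a method that competes with all others on a given distribution of problems.

Without the KL term, such a method is classical. Reservation values solve costly search (Weitzman, 1979; Gittins, 1979), including on trees (Keller & Oldale, 2003; Boodaghians et al., 2020), and Kalayci et al. (2025) apply them to language models. That theory does not cover (1), because KL divergence is not the payoff of a single run. It is a nonlinear function of the whole output law, which depends on parts of the tree that the run never sees.

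A toy example shows that even an exact value function can be a poor guide when compute matters.

**Example 1.** Let $b$ be a multiple of $8$. The prompt has $b$ equally likely first steps, each with $b$ equally likely endings. Rewards are independent Bernoulli$(1/b)$. One uniformly placed first step is marked, and opening it reveals the rewards of its endings. Every other reward must be queried separately. Two queries give expected reward at least $1-1/e$.

All first steps have the same law of future rewards, so a method that sees them only through that law cannot recognize the marked one. Within $n$ queries, it finds either the marked step or a rewarded ending with probability at most $2n/b$. With $N$ expected queries, its reward is therefore at most $2n/b+N/n$. Taking $n=b/8$ shows that reward $1/2$ requires $N\ge b/32$.

**The reservation walk.** A good guide must account for the cost of finding a reward as well as its size. We run the backtracking walk of Sinclair & Jerrum (1989), which Rohatgi et al. (2025) brought to language models, with weights that solve a smoothed version of Weitzman's equation. Our main result, Theorem 4.1, says that these walks attain the entire frontier up to constant factors.

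We charge for queries by the amortization argument of Weber (1992) and Kleinberg et al. (2016). The main new estimate is Theorem 3.2. Smoothing introduces an error at every step, and we show that the sum of these errors is controlled by KL divergence, however long the response is.

## 2 Derivation of the Reservation Walk Policy

Responses are the leaves of a tree of depth at most $T$ over a finite alphabet of steps. A step may be a token or a block of tokens.

Each node $u$ has a *type* $\tau_u$ in a standard Borel space. The type is what is known about $u$ before it is opened. It includes the depth, and may include the text, verifier scores, or hidden features. Each node also has a *record*. For a leaf, this is a reward $r(u)\in[-r_{\max},r_{\max}]$. For an internal node, it is the list of children $i$, with their types and their reference probabilities $p_i>0$, which sum to one.

The root $\varnothing$ is internal, and its type is the prompt, which may be random. The *instance* $I$ consists of the prompt and all records.

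**Assumption 2.1.** The instance is generated from the root downward. Given its node's type, each record is drawn from a known law, independently of everything else generated so far.

**Assumption 2.2.** Every child $i$ with $p_i>1/3$ is a leaf.

Assumption 2.1 is in force throughout. It places no restriction on how informative the types are. Assumption 2.2 is used only where stated, and can always be arranged by grouping tokens into blocks (Corollary 4.2).

**Definition 2.3.** An *algorithm* starts with the root open and may use independent randomness. A *query* opens a child of an open node and reveals its record. The algorithm ends by returning an open leaf $Y$. Its *policy* $\pi$ is the law of $Y$ given $I$. We write

$$
R=E\,r(Y),\qquad D=E\,D_{\rm KL}(\pi\|\pi_{\rm ref}),\qquad N=E[\text{number of queries}].
$$

This covers best-of-$n$, its blockwise version, rewind-and-repeat, beam search, particle filters, and Monte Carlo tree search. Note that $N\ge1$. Below, sums over opened nodes and over prefixes $u\preceq Y$ exclude the root.

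**Lemma 2.4.** *Let $X_u\ge0$ depend only on $\tau_u$ and the records at and below $u$. For every algorithm,*

$$
E\sum_{u\text{ opened}}X_u=E\sum_{u\text{ opened}}E[X_u\mid\tau_u].
$$

*Proof.* Whether $u$ is opened is determined by the prompt, the algorithm's randomness, and the records outside the subtree of $u$. Given these, the law of that subtree depends only on $\tau_u$. Sum over all possible nodes $u$. ∎

Fix a temperature $\beta>0$, a query price $c>0$, and a smoothing level $\delta\in(0,1]$. Working upward from the leaves, let

$$
S_u=\begin{cases}e^{r(u)/\beta}&\text{if $u$ is a leaf},\\ \sum_{i\text{ child of }u}p_iC_i&\text{otherwise.}\end{cases} \tag{2}
$$

For $u\ne\varnothing$, define the *reservation weight* $\sigma_u>0$ by

$$
E\Big[\big(\log(1+S_u/\sigma_u)-\delta\big)_+\,\Big|\,\tau_u\Big]=c, \tag{3}
$$

and set

$$
\psi_u=\log(1+S_u/\sigma_u),\qquad \log a_u=E[\min(\psi_u,\delta)\mid\tau_u],\qquad C_u=a_uS_ue^{-\psi_u}. \tag{4}
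$$

As a function of $\sigma_u$, the left side of (3) decreases continuously from $\infty$ to $0$, strictly while it is positive. Thus (3) has a unique solution. If $S_u\in[s_-,s_+]$, then $(e^{c+\delta}-1)\sigma_u\in[s_-,s_+]$. By induction, $S_u$, $\sigma_u$, and $C_u$ lie between positive deterministic constants.

The quantities $S_u$, $\psi_u$, and $C_u$ depend on the whole subtree of $u$. The walk needs only $\sigma_u$ and $a_u$, which are functions of the type.

**Definition 2.5.** The *reservation walk* starts at the root and opens each node on its first visit. At node $u$, it chooses among the following moves with probabilities proportional to their weights:

- move to a child $i$, with weight $p_ia_i\sigma_i$;
- move to the parent, with weight $\sigma_u$, if $u\ne\varnothing$;
- return $u$, with weight $e^{r(u)/\beta}$, if $u$ is a leaf.

Moves among open nodes need no queries. They can also be skipped by computing the exit probabilities of the chain on the open tree.

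**Lemma 2.6.** *The policy $q$ of the walk has next-step probabilities $q_i=p_iC_i/S_u$ at each internal node $u$. Consequently,*

$$
q(y)=\frac{\pi_{\rm ref}(y)e^{r(y)/\beta}}{S_\varnothing}\prod_{u\preceq y}a_ue^{-\psi_u}. \tag{5}
$$

*Started at $u\neq\varnothing$, the walk returns a response before reaching the parent of $u$ with probability $1-e^{-\psi_u}$.*

*Proof.* This is the usual conductance recursion on a tree (Lyons & Peres, 2016). We have $1-e^{-\psi_u}=S_u/(S_u+\sigma_u)$, so the last claim holds at leaves.

Suppose it holds at the children of $u$. An excursion from $u$ returns a response through child $i$ with weight $p_ia_i\sigma_i(1-e^{-\psi_i})=p_iC_i$. It reaches the parent, if there is one, with weight $\sigma_u$. Otherwise the walk comes back to $u$ and starts afresh. This proves the last claim at $u$ and the formula for $q_i$. Multiplying along a path gives (5). ∎

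## 3 Relations Between the Walk and Arbitrary Algorithms

Let $V=E\log S_\varnothing$ and $e_u=(\psi_u-\delta)_+$. For any algorithm with $D<\infty$, define

$$
\Delta=E\,D_{\rm KL}(\pi\|q),\qquad G=E\sum_{u\preceq Y}\big(\min(\psi_u,\delta)-\log a_u\big).
$$

We call $G$ the *smoothing gap*. Since $\log(q/\pi_{\rm ref})$ is bounded, $\Delta$ is finite.

**Lemma 3.1.** *For every algorithm with $D<\infty$,*

$$
R/\beta-D=V+E\sum_{u\preceq Y}e_u+G-\Delta.
$$

*Proof.* Take logarithms in (5), average over $I$ and $Y\sim\pi$, and use $\psi_u=e_u+\min(\psi_u,\delta)$. ∎

Clearly $|G|\le\delta T$. Each term of $G$ is centered when $Y$ is drawn from $\pi_{\rm ref}$. An algorithm that looks ahead can bias all the terms at once, but the next theorem shows that it must pay for this bias in KL divergence. The proof is in Appendix A.1.

**Theorem 3.2.** *There is an absolute constant $A\ge1$ such that, under Assumption 2.2, every algorithm with $D<\infty$ satisfies*

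$$
|G|\le A\delta\,(1+D+\Delta).
$$

### 3.1 Upper Bounds for Every Algorithm

**Theorem 3.3.** *Every algorithm with $D<\infty$ satisfies $R/\beta-D-cN\le V+\delta T$. Under Assumption 2.2, if $\eta:=A\delta\le1$, then also*

$$
R/\beta-(1+\eta)D-cN\le V+\eta.
$$

*Proof.* Every prefix of $Y$ has been opened. By Lemma 2.4 and (3),

$$
E\sum_{u\preceq Y}e_u\le E\sum_{u\text{ opened}}e_u=cN.
$$

Insert this and either bound on $G$ into Lemma 3.1. In both cases the coefficient of $\Delta$ is nonpositive. ∎

### 3.2 Lower Bounds for the Walk

**Theorem 3.4.** *Let $\kappa=1-e^{-\delta}$. The reward, KL divergence, and compute $(R',D',N')$ of the walk satisfy $R'/\beta-D'-\kappa cN'\ge V-\delta T$. Under Assumption 2.2, with $\eta=A\delta$, they also satisfy*

$$
R'/\beta-(1-\eta)D'-\kappa cN'\ge V-\eta.
$$

*Proof.* By Lemma 2.6 and the strong Markov property at the first visit to $u$,

$$
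P(u\preceq Y\mid I)\ge(1-e^{-\psi_u})\,P(u\text{ opened}\mid I).
$$

If $e_u>0$, then $1-e^{-\psi_u}\ge\kappa$. Hence

$$
E\sum_{u\preceq Y}e_u\ge\kappa\,E\sum_{u\text{ opened}}e_u=\kappa cN'.
$$

Apply Lemma 3.1 with $\Delta=0$ and either bound on $G$. ∎

## 4 Compute vs Reward vs KL Divergence Tradeoffs

A *mixture of walks* draws $(\beta,c)$ once from a law with at most four atoms, and then runs the corresponding walk. Combining the bounds of Section 3 over all $(\beta,c)$ gives our main result. The proofs for this section are in Appendix A.2.

**Theorem 4.1.** *There is an absolute constant $K$ with the following property. Under Assumption 2.1, suppose that some algorithm attains $(R,D,N)$ with $D<\infty$. Let $\varepsilon\in(0,1]$ and $\zeta>0$.*

*(a) Under Assumption 2.2, some mixture of reservation walks attains*

$$
R'\ge R-\zeta,\qquad D'\le(1+\varepsilon)D+\varepsilon,\qquad N'\le KN/\varepsilon.
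$$

*(b) Without Assumption 2.2, some mixture of reservation walks attains*

$$
R'\ge R-\zeta,\qquad D'\le D+\varepsilon,\qquad N'\le(1+3T/\varepsilon)N.
$$

The bounds on $D'$ and $N'$ do not depend on $\zeta$. The competing algorithm may be tailored to the law of the instance and may compute without limit between queries. Since the prompt is random, it may also divide its budgets among prompts in any way.

The constant $K$ given by the proof is very large, so part (a) should be read as a statement about scaling. Part (b) has small constants.

**Corollary 4.2.** *Suppose that steps are tokens, and that no string of $m$ consecutive tokens has conditional probability above $1/3$. Then the conclusion of Theorem 4.1(a) holds without Assumption 2.2, for walks on a tree of variable-length blocks, with $N'\le4mKN/\varepsilon$. Both $N$ and $N'$ count token queries.*

The weights need not be exact. Given any weights $\sigma_u,a_u$ that depend only on the type and lie between positive constants, define $S_u,\psi_u,C_u$ from them as before. Suppose that the left side of (3) always lies in $[c_-,c_+]$, and that the equation for $\log a_u$ in (4) holds up to an error $\xi$. The same proofs give Theorem 3.3 with $c_+$ and Theorem 3.4 with $c_-$, each weakened by $\xi T$. Thus errors in (3) cost a single factor $c_+/c_-$ in compute and do not compound with depth.

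## 5 Rewind-and-Repeat: The Exact Frontier for Complete Responses

Let $T=1$, so that each query scores a complete response. Here no smoothing is needed. For $\beta,\gamma>0$, let $\Phi_y$ be Weitzman's reservation value, defined by $E[(r(y)-\Phi_y)_+\mid\tau_y]=\gamma$.

*Soft rewind-and-repeat* draws $y$ with probability proportional to $p_ye^{\Phi_y/\beta}$ and accepts it with probability $\min(1,e^{(r(y)-\Phi_y)/\beta})$. It repeats until a response is accepted. When all types agree, this is rejection sampling from $\pi_{\rm ref}$ as in Liu et al. (2024), with a reservation value in place of the maximum reward.

**Theorem 5.1.** *If $T=1$, every algorithm satisfies*

$$
R-\beta D-\gamma N\le\beta\,E\log\sum_yp_ye^{\min(r(y),\Phi_y)/\beta},
$$

*and soft rewind-and-repeat attains equality.*

*Proof.* Write $r(y)=\min(r(y),\Phi_y)+(r(y)-\Phi_y)_+$. By the Gibbs variational principle, $E\min(r(Y),\Phi_Y)-\beta D$ is at most the right side. Equality holds for the policy proportional to $p_ye^{\min(r(y),\Phi_y)/\beta}$, which is the policy of soft rewind-and-repeat.

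By Lemma 2.4, $E(r(Y)-\Phi_Y)_+\le\gamma N$. This is also an equality for soft rewind-and-repeat, since any opened response with $r(y)>\Phi_y$ is returned at once. ∎

By the separation argument of Appendix A.2, mixtures of these methods trace the whole frontier, up to closure.

**Example 2.** Let rewards be independent and uniform on $[0,1]$, and take the limit of many responses with small probabilities. The expected reward is then the win rate against $\pi_{\rm ref}$. Put $w=1-\Phi$ and $s=\beta/(w+\beta)$. Dropping terms exponentially small in $\Phi/\beta$, direct integration gives

$$
N=\frac1{w+\beta},\qquad R=1-\frac{1+s^2}{2N},\qquad D=\log N-s.
$$

At $s=0$ these are the formulas of Beirami et al. for rewind-and-repeat. At $s=1$ they agree, for large $N$, with those for best-of-$N$. The two methods are therefore asymptotically the endpoints of one optimal curve.

## 6 Conclusion

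We showed that one family of backtracking walks attains every feasible tradeoff among compute, reward, and KL divergence, up to factors that do not depend on the horizon (Theorem 4.1). For complete responses, we found the frontier exactly (Theorem 5.1).

These guarantees rely on Assumption 2.1. They do not cover problems in which exploring one subtree gives further information about another, as happens when the difficulty of a prompt is hidden. They also count only test-time queries, and leave open the cost of learning the weights. We do not know whether another explicit method can improve the factor $1/\varepsilon$.

## Impact Statement

This work is theoretical. More efficient search may lower the cost of steering a model while limiting its drift from a trusted reference. It would equally lower the cost of optimizing a harmful reward.

## A Proofs of the Main Results

### A.1 Proofs of Section 3

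*Proof of Theorem 3.2.* Along the returned response, we compare the law of $C_u$ with its prior law. The distance between them contracts when passing from a child to its parent, up to errors whose sum is controlled by KL divergence. Steps 1–3 bound the errors, and Step 4 proves the contraction.

**Setup.** Let $\mathbf P$ and $\mathbf Q$ be the laws of $(I,Y)$ when $Y$ is drawn from $\pi_{\rm ref}$ and from $\pi$, respectively. Then $D_{\rm KL}(\mathbf Q\|\mathbf P)=D$.

For $t\le|Y|$, let $Y_t$ be the prefix of length $t$. Let $\mathcal G_t$ reveal the prompt, $Y_t$, and all records outside the subtree of $Y_t$. For $t>|Y|$, let it reveal everything. These $\sigma$-fields increase, and $\mathcal G_t$ determines the type of $Y_t$.

The reference probability of a prefix depends only on the records of its strict ancestors. Hence, under $\mathbf P$ and given $\mathcal G_t$, the subtree of $Y_t$ has its prior law given its type.

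All sequences below are set to zero for $t>|Y|$. For a nonnegative sequence $X=(X_t)$, write

$$
\langle X\rangle=E_{\mathbf Q}\sum_tX_t,\qquad \bar X_t=E_{\mathbf P}[X_t\mid\mathcal G_t].
$$

Call $X$ *small* if $\langle X\rangle$ is at most an absolute constant times $1+D+\Delta$.

Let $k_t$ be the KL divergence of $\mathbf Q(\cdot\mid\mathcal G_t)$ from $\mathbf P(\cdot\mid\mathcal G_t)$, both restricted to $\mathcal G_{t+1}$. The chain rule gives $\langle k\rangle=D$.

Suppose that $X_t\in[0,1]$ is $\mathcal G_{t+1}$-measurable. Apply the Gibbs variational inequality to $\pm\lambda(X_t-\bar X_t)$, and use $e^z\le1+z+z^2$ for $|z|\le1$. For $0<\lambda\le1$, this gives

$$
\big|E_{\mathbf Q}[X_t\mid\mathcal G_t]-\bar X_t\big|\le k_t/\lambda+\lambda\operatorname{Var}_{\mathbf P}(X_t\mid\mathcal G_t). \tag{6}
$$

The variance is at most $\bar X_t$. Taking $\lambda=1/2$ gives $\langle X\rangle\le2D+\frac32\langle\bar X\rangle$ and $\langle\bar X\rangle\le4D+2\langle X\rangle$. Thus, for such sequences,

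$$
X\text{ is small if and only if }\bar X\text{ is small.} \tag{7}
$$

**Step 1: irregular nodes.** Call a node *regular* if it is internal and all its children have $p_i\le1/3$. Let $b_t$ be the indicator that $Y_t$ is not regular.

Let $X_t$ indicate that $Y_t$ is a leaf or that $p_{Y_{t+1}}>1/3$. By Assumption 2.2, $\sum_tX_t\le2$. Also $\bar X_t\ge\bar b_t/3$. Two applications of (7) show that $\bar b$ and $b$ are small.

**Step 2: differences between siblings.** At a regular node $u$, define

$$
h_u=1-\Big(\sum_j\sqrt{p_jq_j}\Big)^2=\sum_{j<l}\big(\sqrt{p_jq_l}-\sqrt{p_lq_j}\big)^2, \tag{8}
$$

where the sums run over children and the second form is Lagrange's identity. Set $h_u=0$ at other nodes, and write $h_t=h_{Y_t}$. At regular nodes,

$$
h_u\le\|\sqrt p-\sqrt q\|_2^2\le2h_u. \tag{9}
$$

KL divergence dominates this squared distance. By the triangle inequality,

$$
h_u\le2D_{\rm KL}(\pi(\cdot\mid u)\|p)+2D_{\rm KL}(\pi(\cdot\mid u)\|q),
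$$

where all three laws concern the next step. The chain rule for fixed $I$ gives $\langle h\rangle\le2D+2\Delta$, so $h$ is small.

If $u$ is regular and some child has $q_i>1/2$, then

$$
\sum_j\sqrt{p_jq_j}\le\sqrt{p_iq_i}+\sqrt{(1-p_i)(1-q_i)}\le\sqrt{1/6}+\sqrt{1/3}.
$$

The square of the right side is less than $35/36$. Hence, at regular nodes,

$$
\mathbf 1(q_i>1/2)\le36h_u. \tag{10}
$$

We claim that $\bar h$ is also small. We cannot apply (7) directly, since $h_t$ depends on the subtree of $Y_{t+1}$. For a child $i$ of a regular node, delete $i$ and renormalize $p$ and $q$. The quantity (8) becomes

$$
h_u^{(i)}=\frac{\sum_{j<l,\;j,l\ne i}\big(\sqrt{p_jq_l}-\sqrt{p_lq_j}\big)^2}{(1-p_i)(1-q_i)}\in[0,1].
$$

This does not depend on the subtree of $i$, because the renormalized $q$ is proportional to $(p_jC_j)_{j\ne i}$.

If $q_i\le1/2$, then $h_u^{(i)}\le3h_u$. Otherwise (10) applies. In either case, $h_u^{(i)}\le36h_u$. In the other direction,

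$$
\sum_ip_ih_u^{(i)}\ge\sum_{j<l}(1-p_j-p_l)\big(\sqrt{p_jq_l}-\sqrt{p_lq_j}\big)^2\ge h_u/3.
$$

Let $X_t=h_{Y_t}^{(Y_{t+1})}$ when $Y_t$ is regular, and $X_t=0$ otherwise. Then $X_t$ is $\mathcal G_{t+1}$-measurable, $X_t\le36h_t$, and $\bar X_t\ge\bar h_t/3$. By (7), $\bar h$ is small.

**Step 3: prior fluctuations.** Let $\rho(s,s')=\min(1,|\log s-\log s'|)$. For $u\ne\varnothing$, define

$$
\nu_u=E[\rho(C_u,C_u')^2\mid\tau_u],
$$

where $C_u'$ is an independent copy of $C_u$ given $\tau_u$.

Let $u$ be regular. For $z>0$ we have $\min(1,2|\log z|)\le3|z-1|$. Taking $z=\sqrt{C_i/S_u}=\sqrt{q_i/p_i}$ and using (9),

$$
\sum_ip_i\,\rho(C_i,S_u)^2\le18h_u,\qquad\text{so}\qquad\sum_{i,j}p_ip_j\,\rho(C_i,C_j)^2\le72h_u.
$$

Given the record $\omega_u$ of $u$, the variables $C_i$ are independent. The triangle inequality therefore gives $\nu_i\le4E[\rho(C_i,C_j)^2\mid\omega_u]$ for $j\ne i$. Since $1-p_i\ge2/3$,

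$$
\sum_ip_i\nu_i\le\frac32\sum_{i\ne j}p_ip_j\nu_i\le432\,E[h_u\mid\omega_u].
$$

Let $X_t=\nu_{Y_{t+1}}$ when $Y_t$ is internal, and $X_t=0$ otherwise. Then $X_t\in[0,1]$ is $\mathcal G_{t+1}$-measurable and $\bar X_t\le432\bar h_t+\bar b_t$. By (7), the sequence $(\nu_{Y_t})_{t\ge1}$ is small.

**Step 4: contraction.** Call $\varphi:(0,\infty)\to[0,1]$ *admissible* if $|\varphi(s)-\varphi(s')|\le\rho(s,s')$ for all $s,s'$. For $1\le t\le|Y|$, let

$$
d_t=\sup_{\varphi\text{ admissible}}\big|E_{\mathbf Q}[\varphi(C_{Y_t})\mid\mathcal G_t]-E_{\mathbf P}[\varphi(C_{Y_t})\mid\mathcal G_t]\big|.
$$

Condition on $\mathcal G_t$ and fix an admissible $\varphi$. Put $u=Y_t$ and $Z=\varphi(C_u)$. Let $Z_{\mathbf P}$ and $Z_{\mathbf Q}$ be the conditional expectations of $Z$ given $\mathcal G_{t+1}$ under the two laws.

Under $\mathbf P$, the variance of $Z_{\mathbf P}$ is at most that of $Z$, which is at most $\nu_u$. Thus (6), with $\lambda=1$, gives

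$$
\big|E_{\mathbf Q}[Z_{\mathbf P}\mid\mathcal G_t]-E_{\mathbf P}[Z\mid\mathcal G_t]\big|\le k_t+\nu_u. \tag{11}
$$

Next condition on $\mathcal G_{t+1}$. Suppose that $u$ is regular, and put $i=Y_{t+1}$. Then $S_u=B+p_iC_i$, where $B=\sum_{j\ne i}p_jC_j>0$ is known. Define $\widetilde Z$ in the same way as $Z$, with $S_u$ replaced by

$$
\widetilde S=B+\min(p_iC_i,B).
$$

We have $\widetilde Z=Z$ unless $q_i>1/2$.

As a function of $\log C_i$, the quantity $\log\widetilde S$ is $\frac12$-Lipschitz and has oscillation at most $\log2$. By (4), $\log C_u$ is a $1$-Lipschitz function of $\log S_u$. So $\widetilde Z$ is a constant plus $\log2$ times an admissible function of $C_i$.

Let $F_t$ be the event that $Y_t$ is regular and $q_{Y_{t+1}}>1/2$. Using $|Z_{\mathbf Q}-Z_{\mathbf P}|\le1$ at irregular nodes, we obtain in all cases

$$
|Z_{\mathbf Q}-Z_{\mathbf P}|\le(\log2)\,d_{t+1}+b_t+\mathbf Q(F_t\mid\mathcal G_{t+1})+\mathbf P(F_t\mid\mathcal G_{t+1}). \tag{12}
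$$

The last two sequences are small. For the first, this follows from (10) and the smallness of $h$. For $X_t=\mathbf P(F_t\mid\mathcal G_{t+1})$, (10) gives $\bar X_t\le36\bar h_t$, and (7) applies.

The right sides of (11) and (12) do not depend on $\varphi$. Combine the two bounds, take the supremum over $\varphi$, and sum the $\mathbf Q$-expectations over $t\ge1$. With $d_0=0$, this gives

$$
\langle d\rangle\le(\log2)\langle d\rangle+O(1+D+\Delta),
$$

with an absolute implied constant. Since $\langle d\rangle\le T$ is finite and $\log2<1$, the sequence $d$ is small.

**Step 5: the smoothing gap.** By (4), $\psi_u=-\log\big(1-C_u/(a_u\sigma_u)\big)$. Its derivative with respect to $\log C_u$ is $e^{\psi_u}-1$, which is at most $2\delta$ when $\psi_u\le\delta\le1$. Hence, given $\tau_u$, the quantity $\min(\psi_u,\delta)/(2\delta)$ is an admissible function of $C_u$, extended by the constant $1/2$ for $C_u\ge a_u\sigma_u$.

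Moreover, $\log a_{Y_t}=E_{\mathbf P}[\min(\psi_{Y_t},\delta)\mid\mathcal G_t]$. It follows that $|G|\le2\delta\langle d\rangle$, which proves the theorem. ∎

### A.2 Proofs of Section 4

*Proof of Theorem 4.1.* For (a), take $\eta=\varepsilon/4$, $\delta=\eta/A$, and $\kappa=1-e^{-\delta}$. Put $D_*=(1+\eta)D+2\eta$. For any $\beta,\gamma>0$, Theorems 3.3 and 3.4 show that the walk with $c=\gamma/\beta$ satisfies

$$
R-\beta D_*-\gamma N\le R'-\beta(1-\eta)D'-\gamma\kappa N'. \tag{13}
$$

Take the convex hull of the points $(R',(1-\eta)D',\kappa N')$ over all these walks. Add the cone $(-\infty,0]\times[0,\infty)^2$, and call the result $\mathcal K$. We claim that $(R,D_*,N)$ lies in the closure of $\mathcal K$.

If it does not, there are $\alpha,\beta,\gamma$ such that

$$
\alpha R-\beta D_*-\gamma N>\sup_{z\in\mathcal K}(\alpha z_1-\beta z_2-\gamma z_3).
$$

Finiteness of the supremum forces $\alpha,\beta,\gamma\ge0$. On $\mathcal K$ we have $z_1\le r_{\max}$ and $z_2,z_3\ge0$. Adding $s>0$ to each coefficient therefore raises the supremum by at most $s\,r_{\max}$, and the strict inequality persists for small $s$. So we may take all three coefficients positive and rescale to $\alpha=1$. This contradicts (13).

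Reward and compute are linear under mixing, and KL divergence is convex. By Carathéodory's theorem, for every $\zeta>0$ there is thus a mixture of at most four walks with

$$
R'\ge R-\zeta,\qquad(1-\eta)D'\le D_*+\zeta,\qquad\kappa N'\le N+\zeta.
$$

We may assume $\zeta\le\varepsilon/4$, which gives $D'\le(1+\varepsilon)D+\varepsilon$. Since $\kappa\ge\delta/2$ and $N\ge1$, we also have $N'\le16AN/\varepsilon$. This proves (a) with $K=16A$.

For (b), take $\delta=\varepsilon/(3T)$. The first bounds of Theorems 3.3 and 3.4 give (13) with $\eta=0$ and $D_*=D+2\delta T$. The same argument yields $D'\le D+2\varepsilon/3+\zeta$ and $N'\le(N+\zeta)/\kappa$. Since $1/\kappa<1+1/\delta$, the claim follows by taking $\zeta$ small. ∎

*Proof of Corollary 4.2.* Call a descendant $w$ of $u$, including $u$ itself, *heavy* for $u$ if $\pi_{\rm ref}(w\mid u)>1/3$. Heavy nodes occupy at most $m$ levels, with at most two on each level.

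Build a new tree from the root downward. Opening $u$ in the new tree opens all nodes that are heavy for $u$. If $u$ is internal, its new children are the heavy leaves and the non-heavy children of heavy nodes. Their conditional probabilities sum to one. Add to each new child's type its position, its new depth, and the records just revealed.

No record at or below a non-heavy child has been inspected, and the reward of a heavy leaf is determined by its new type. The new tree therefore satisfies Assumptions 2.1 and 2.2. It has the same responses and carries the same information as the original tree, so rewards and KL divergences are unchanged.

Any token algorithm can be simulated on the new tree with no more queries. Conversely, a block algorithm with $N''\ge1$ expected queries uses at most $2m(N''+1)\le4mN''$ expected token queries, including those for the root block. Apply Theorem 4.1(a) to the new tree. ∎
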